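\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}
\newcommand{\pr}{\textsf{P}}
\newcommand{\E}{\textsf{E}}
\newcommand{\Var}{\textsf{Var}}
\newcommand{\Cov}{\textsf{Cov}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\rank}{\mathop{\rm rank}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\title{A Distribution-Free Gaussian Comparison Theorem for Sparse Covariance Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Procedures for sparse covariance matrices are usually designed in a
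heteroscedastic normal means model and then justified one at a time. This
paper proves a general comparison theorem between the two problems. A
statistic for the normal model is converted into a statistic of the actual
sample with the same mean and no larger mean squared error, up to an
exponentially small term and an arbitrarily small fraction of the sample.
Only finite fourth moments are needed, and the dimension can be as large as
$\exp(o(n))$. The statistic can be any sum of terms that each involve
$o(n/\log p)$ nonzero covariances, and an example shows that some such
restriction is necessary. Small error probabilities carry over as well. A
converse shows that the normal model determines the local minimax risk at
non-Gaussian distributions. As applications, we find the sharp boundary for
recovering a subpolynomial number of weak entries of the support, which is set by an efficient
variance and can lie far below the reach of adaptive thresholding, and we
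attain the Gaussian detection boundary and the Gaussian confidence radius
under heavy tails.
\end{abstract}

\noindent{\bf Keywords:\/} Adaptive thresholding, comparison of experiments,
detection boundary, efficient variance, heavy tails, support recovery,
$U$-statistics.

\section{Introduction}

Suppose that $\bX_1,\dots,\bX_n$ are independent copies of a mean zero vector
$\bX=(X_1,\dots,X_p)$ with covariance matrix $\Sigma=(\sigma_{ij})$, and that
$p$ may far exceed $n$. When $\Sigma$ is sparse, the standard estimators
threshold the sample covariances (Bickel and Levina, 2008; El Karoui, 2008),
and their rate of convergence is minimax (Cai and Zhou, 2012). Cai and Liu
(2011) stressed that the sample covariances have unequal variances. They
derived their adaptive thresholding estimator from the normal means model
\begin{equation}\label{ideal}
y_{ij}=\sigma_{ij}+\sqrt{\theta_{ij}/n}\;z_{ij},\qquad
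\theta_{ij}=\Var(X_iX_j),\qquad z_{ij}\sim N(0,1).
\end{equation}
They offered (\ref{ideal}) only as an analogy, and proved that one of its
suggestions, the threshold $2\sqrt{\theta_{ij}\log p/n}$, is sound. Their proof
requires either sub-Gaussian coordinates and $\log p=o(n^{1/3})$, or
$p=O(n^{\gamma})$ and more than $4\gamma+4$ moments.

Far more is known about normal means than where to threshold. There are exact
oracle inequalities, sharp detection boundaries, optimal estimators of
nonsmooth functionals, and methods that exploit correlated noise. How much of
this theory is available for the covariances of a non-Gaussian vector? In other
words, is the analogy a theorem?

The existing answers are of three kinds. The first approximates the law of the
sample covariance matrix. Approximation in total variation needs $p^3=o(n)$
even for Gaussian data (Jiang and Li, 2015; Bubeck et al., 2016), while high
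dimensional central limit theorems cover special sets such as rectangles
(Chernozhukov, Chetverikov and Kato, 2017). The second kind simulates one model
from the other. Bresler and Harbuzova (2025) do so for Gaussian data with a
sparse spike and $n\gg p$. The third kind builds robust versions of particular
estimators. Examples are Catoni (2012) for a scalar mean, Lugosi and Mendelson
(2019) for a mean vector, and Avella-Medina et al.\ (2018) for adaptive
thresholding. Each new task then needs a new construction, and the Gaussian
constants are usually lost.

We treat these tasks together. Given a statistic $f(Y)$ for the normal model
with sample size $(1-3\eps)n$, we write down a statistic $\hat f$ of the actual
sample such that, for every target $c$,
\begin{equation}\label{headline}
\big(\E|\hat f-c|^2\big)^{1/2}\le\big(\E|f(Y)-c|^2\big)^{1/2}
+M\exp(-\eps^2n/4).
\end{equation}
Here $M$ is a crude bound on the size of $f$. The leading constant is one. The
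function $f$ need not be smooth, $\Sigma$ need not be near a known matrix, and
the law of $\bX$ enters only through an upper bound on the covariance matrix of
the products $X_iX_j$. The statistic can be any sum of terms, provided that each
term involves $o(n/\log p)$ nonzero covariances. It may involve any number of
zero ones.

Three further results complete the comparison. Error probabilities transfer
even when they are exponentially small (Theorem \ref{prob}). Locally at a
non-Gaussian distribution, the inequality reverses (Theorem \ref{converse}).
Without a restriction on $f$, the analogy is false, even for bounded variables
and one nonzero off-diagonal entry per row (Theorem \ref{fail}).

The comparison also shows that $\theta_{ij}$ does not always measure the
difficulty of an entry. The zero entries of $\Sigma$ supply control variates,
which reduce $\theta_{ij}$ to an efficient variance $\theta^*_{ij}$. We prove
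that the sharp boundary for recovering $p^{o(1)}$ weak entries is
$2\sqrt{\theta^*_{ij}\log p/n}$, and attain it by a data-driven rule under
$4+\kappa$ moments and $\log p=o(n)$. The ratio $\theta_{ij}/\theta^*_{ij}$ can
be arbitrarily large.

The ingredients of $\hat f$ have a long history. Estimating a Taylor polynomial
by $U$-statistics is the method of Robins et al.\ (2008) and of Zhou, Li and
Zhang (2021), who also treat certain nonsmooth functionals. Hermite expansions
are used for unbiased estimation by Cai and Low (2011). The parallel between
Hoeffding's decomposition and Gaussian chaos is developed by Dynkin and
Mandelbaum (1983). Signed kernels between models appear in Lou, Bresler and
Pananjady (2024), and Kunisky (2024) proves universality for tests built from
functions of few coordinates under known, independent noise. The new point is
the inequality (\ref{headline}), for general statistics and unknown, dependent,
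heavy-tailed noise, together with its converse and consequences.

Section \ref{method} defines $\hat f$, and Section \ref{theory} states the
comparison theorems. Section \ref{data} gives data-driven procedures for support
recovery and detection. Section \ref{disc} records the limits of the results.
All proofs are in Section \ref{proofs}.

\section{Transferring a statistic from the normal model}\label{method}

Let $\II$ be any set of $d$ index pairs $e=(i,j)$ with $i\le j$. Put
\[
V=(X_iX_j)_{(i,j)\in\II},\qquad \sigma=\E V,\qquad \Gamma=\Cov(V),\qquad
\theta_e=\Gamma_{ee}.
\]
The sample provides independent copies $V_1,\dots,V_n$ of $V$. For a positive
definite $d\times d$ matrix $\Lambda$ and $m>0$, the normal model is
\begin{equation}\label{normal}
Y\sim N(\sigma,\Lambda/m).
\end{equation}
With $\Lambda=\Gamma$ and $m=n$, this is (\ref{ideal}) with the correct
correlations among the $z_{ij}$.

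Let $f$ map $\mathbb R^d$ to a Euclidean space $\HH$ of any dimension, with norm
$|\cdot|$. For instance, $\HH$ may be a space of matrices with the Frobenius
norm. Rather than applying $f$ to the sample covariances, we estimate its mean
in the normal model,
\[
g(v)=\E f(v+m^{-1/2}\Lambda^{1/2}Z),\qquad Z\sim N(0,I).
\]
Fix $0<\eps\le1/4$ and a center $\tilde\sigma\in\mathbb R^d$, and set
\[
m=(1-3\eps)n,\qquad J=\lfloor\eps n\rfloor,\qquad \omega_n=\exp(-\eps^2n/4).
\]
Write $(n)_j=n(n-1)\cdots(n-j+1)$, and let $\nabla^jg$ be the $j$th derivative
of $g$, viewed as a $j$-linear map. The {\it transfer} of $f$ is
\begin{equation}\label{transfer}
\hat f=g(\tilde\sigma)+\sum_{j=1}^J\frac1{(n)_j}\sum_{k_1<\cdots<k_j}
\nabla^jg(\tilde\sigma)[V_{k_1}-\tilde\sigma,\dots,V_{k_j}-\tilde\sigma].
\end{equation}
The map $f\mapsto\hat f$ is linear and fixes constants. If $f$ depends on one
entry, the inner sums are multiples of elementary symmetric polynomials, which
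can be computed in $O(nJ)$ arithmetic operations. If $f$ is a sum of functions
of single entries, $\hat f$ depends on $\Lambda$ only through its diagonal.

The center, the matrix $\Lambda$ and $f$ itself may be computed from an
independent pilot sample. The results below then hold conditionally on that
sample.

\section{Theoretical properties of the transfer}\label{theory}

For $B\subseteq\II$, let $v_B$ and $\Lambda_{BB}$ be the corresponding subvector
and submatrix. We write $A\preceq A'$ when $A'-A$ is positive semidefinite, and
$\|A\|_2$ for the spectral norm.

\subsection{Mean squared error}

Two conditions are used.

{\bf (A1). (Noise bound)} $\Gamma\preceq\Lambda$.

{\bf (A2). (Blocks)} $f(y)=\sum_{B\in\mathcal B}f_B(y_B)$ for a collection
$\mathcal B$ of possibly overlapping subsets of $\II$, each of which satisfies
\begin{equation}\label{center}
(\sigma-\tilde\sigma)_B^T\Lambda_{BB}^{-1}(\sigma-\tilde\sigma)_B\le\eps^3/2.
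\end{equation}
Also $M=\sum_B(\E|f_B(\tilde Y_B)|^2)^{1/2}$ is finite, where
$\tilde Y\sim N(\tilde\sigma,\Lambda/m)$.

\begin{theorem}\label{main}
Under (A1) and (A2), $|\E\hat f-\E f(Y)|\le M\omega_n$, and for every $c\in\HH$,
\[
\big(\E|\hat f-c|^2\big)^{1/2}\le\big(\E|f(Y)-c|^2\big)^{1/2}+M\omega_n .
\]
\end{theorem}

The bound holds at each distribution, and $c$ may be any function of $\Sigma$.
It therefore carries over oracle inequalities, Bayes risks and minimax risks
alike. Condition (\ref{center}) asks only for a fixed accuracy, whereas the
noise level is $n^{-1/2}$. It is easily met.

\begin{proposition}\label{pilot}
Assume (A1) and $\diag(\Lambda)\preceq K\Lambda$. Let $p\ge2$, $k\ge1$ and
$k\log p\le\eps^4n/(1800K)$. From $\lceil\eps n\rceil$ further observations one
can compute a center such that, with probability at least $1-1/p$,
(\ref{center}) holds for every $B$ containing at most $k$ nonzero covariances.
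\end{proposition}

Thus, when $\log M=o(n)$, the theorem covers three situations. For an arbitrary
$\Sigma$, it applies to sums of functions of $o(n/\log p)$ entries. If each row
has $o(n/\log p)$ nonzero entries, it applies to sums of arbitrary functions of
whole rows. If $\II$ contains $o(n/\log p)$ nonzero entries, it applies to every
statistic.

\begin{remark}{\rm
The proofs use only that the $V_k$ are i.i.d.\ with mean $\sigma$ and covariance
$\Gamma$. If $\E\bX$ is unknown, take for $V_k$ the sample covariances of
disjoint groups of $b$ observations. They are unbiased, with covariance
$b^{-1}\{\Gamma+(b-1)^{-1}\Gamma'\}$, where $\Gamma$ refers to the centered
products and $\Gamma'_{ij,kl}=\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}$.
The noise matrix therefore changes only by $\Gamma'/(b-1)$.}
\end{remark}

\subsection{Error probabilities}

An indicator of a rare event has a small second moment. Theorem \ref{main} thus
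controls rare errors, although no tail condition has been imposed.

\begin{theorem}\label{prob}
Assume (A1), and (\ref{center}) for $B=\II$.
\begin{itemize}
\item[{\rm (i).}] Let $T$ be a decision rule with values in a finite set
$\mathcal A$. Put $f_a=I\{T=a\}$, and let $\hat a$ maximize $\hat f_a$. For every
$S\subseteq\mathcal A$,
\[
\pr(\hat a\notin S)\le2(1+|S|)^2\big\{\pr(T(Y)\notin S)+\omega_n^2\big\}.
\]
\item[{\rm (ii).}] Let $T$ take values in $\HH$, and let $r>0$, $0<\gamma<1$ and
$\omega_n^2\le\alpha<1$. There is a statistic $\hat\psi$, not depending on the
law of $\bX$, such that for every $\psi\in\HH$,
\[
\pr(|T(Y)-\psi|>r)\le\alpha\quad\Longrightarrow\quad
\pr(|\hat\psi-\psi|>C_\gamma r)\le C\alpha^{1-\gamma}.
\]
Here $C$ is absolute and $C_\gamma$ depends only on $\gamma$.
\end{itemize}
\end{theorem}

In testing and in exact support recovery there is one correct action, so the
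error probability grows by a factor of at most 8, apart from $\omega_n^2$. Part
(ii) gives a heavy-tailed version of the deviation bound for any estimator, with
constants free of the dimension.

Part (i) also gives sharp constants for confidence sets. Catoni (2012) attained
the Gaussian radius for a scalar mean. In $d$ dimensions, combining
one-dimensional intervals loses the factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and
Price (2024) showed that part of this loss can be avoided at high confidence
levels. In fact all of it can.

\begin{corollary}\label{radius}
Let $V_1,\dots,V_n$ be any i.i.d.\ vectors in $\mathbb R^d$ with mean $\sigma$
and covariance at most a known $\Lambda$. If $d=o(\log(1/\alpha))$ and
$\log(1/\alpha)=o(n)$, there is an estimator $\hat\sigma$ such that, uniformly
over these distributions, with probability at least $1-\alpha$,
\[
|\Lambda^{-1/2}(\hat\sigma-\sigma)|\le(1+o(1))\sqrt{2\log(1/\alpha)/n}.
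\]
\end{corollary}

\subsection{The converse}

Let $P_0$ be a law of $\bX$ that is symmetric about the origin, under which $V$
has mean $\sigma_0$ and nonsingular covariance $\Gamma_0$. Fix $0<\eta<1$. Call
$v\in\mathbb R^d$ {\it local} if
\[
\ell_v=(v-\sigma_0)^T\Gamma_0^{-1}(V-\sigma_0)
\]
satisfies $|\ell_v|\le\eta$ almost surely, and then put $dP_v=(1+\ell_v)dP_0$.
Under $P_v$ we have $\E\bX=0$, $\E V=v$ and $\Cov(V)\preceq(1+\eta)\Gamma_0$. If
the coordinates are bounded and $\Gamma_0^{-1}$ has bounded absolute row sums,
all $v$ in an $\ell_1$ ball of fixed radius about $\sigma_0$ are local.

\begin{theorem}\label{converse}
For every $\HH$-valued statistic $T(\bX_1,\dots,\bX_n)$ that is square
integrable under $P_0$, there is a polynomial $f$ with the following property.
For all local $v$ and all $c\in\HH$, if $Y\sim N(v,(1-\eta)\Gamma_0/n)$, then
\[
\E f(Y)=\E_vT\qquad\mbox{and}\qquad\E|f(Y)-c|^2\le\E_v|T-c|^2 .
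\]
\end{theorem}

Let $\Theta$ be any set of local vectors, and let $\psi:\Theta\to\HH$ be any
function with $|\psi|\le M$. Let $\mathcal P$ be a class of laws that contains
$\{P_v:v\in\Theta\}$ and on which $\sigma\in\Theta$ and
$\Gamma\preceq(1+\eta)\Gamma_0$. Denote by $\mathcal R_n$ the minimax root mean
squared error for $\psi(\sigma)$ over $\mathcal P$. Denote by $\mathcal R^G(t)$
the same quantity in the model $N(\sigma,\Gamma_0/t)$, $\sigma\in\Theta$.

\begin{corollary}\label{sandwich}
If $\eta^2\le\eps^3/2$, then for all $n$ and $p$,
\[
\mathcal R^G\Big(\frac n{1-\eta}\Big)\le\mathcal R_n\le
\mathcal R^G\Big(\frac{(1-3\eps)n}{1+\eta}\Big)+M\omega_n .
\]
\end{corollary}

This is a finite sample local minimax theorem. It involves no condition on the
dimension, on the shape of $\Theta$, or on the regularity of $\psi$.

\subsection{Where the analogy fails}

One might hope that $\log p=o(n)$ and row sparsity would make (A2) unnecessary.
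They do not. Take $\II$ to be the set of all off-diagonal pairs.

\begin{theorem}\label{fail}
Along a sequence with $p\to\infty$ and $n\asymp(\log p/\log\log p)^2$, there are
a null law and a finite family of alternatives on $\{-1,1\}^p$ with the following
properties. Each law has mean zero, at most one nonzero off-diagonal covariance
in each row, and $\Gamma\preceq4I$. The null can be tested consistently against
the alternatives from $Y\sim N(\sigma,4I)$, that is, with $m=1$. Yet for every
test based on $\bX_1,\dots,\bX_n$, the sum of the type I error and the largest
type II error is at least $1-o(1)$.
\end{theorem}

\section{Data-driven procedures}\label{data}

From now on $\Gamma$ is unknown, $\II$ is the set of all $d=p(p-1)/2$
off-diagonal pairs, and $R$ is the correlation matrix of $V$. We write
$\Psi=\{e:\sigma_e\ne0\}$ for the support. The constants $\kappa>0$ and $K\ge1$
are fixed, and the procedures may depend on them.

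{\bf (A3). (Moments)} $p\to\infty$ and $\log p=o(n)$. For all $i\ne j$,
$\E|X_i|^{4+\kappa}\le K\sigma_{ii}^{2+\kappa/2}$ and
$\theta_{ij}\ge\sigma_{ii}\sigma_{jj}/K$.

\subsection{Support recovery}

Subtracting from $V_e$ a combination of products with mean zero leaves its mean
unchanged. Define the efficient variance by
\begin{equation}\label{eff}
\theta_e^*=\min\Big\{\Var\Big(V_e-\sum_{e'\notin\Psi\cup\{e\}}b_{e'}V_{e'}\Big):\
\sum_{e'}|b_{e'}|\sqrt{\theta_{e'}}\le K\sqrt{\theta_e}\Big\}.
\end{equation}
For a known support and fixed $p$, the gain from such restrictions is familiar;
see Chaudhuri, Drton and Richardson (2007). Here the support is what has to be
found.

Fix sequences $A_n\to\infty$, arbitrarily slowly, and $k_n=p^{o(1)}$. Call a
nonzero entry {\it weak} if $|\sigma_e|<A_n\sqrt{\theta_e\log p/n}$.

{\bf (A4).} The eigenvalues of $R$ lie in $[1/K,K]$, and at most $k_n$ entries
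are weak.

\noindent The number of other nonzero entries is not restricted.

\begin{theorem}\label{support}
\begin{itemize}
\item[{\rm (i).}] For each $c>2$ there is an estimator $\hat\Psi$ such that
$\pr(\hat\Psi=\Psi)\to1$, uniformly over all laws satisfying (A3), (A4) and
\[
|\sigma_e|\ge c\sqrt{\theta_e^*\log p/n}\quad\mbox{for all }e\in\Psi .
\]
\item[{\rm (ii).}] Let $0<c<2$. Let $P_0$ be any symmetric law satisfying (A3) and
(A4), with $|X_i|\le K\sqrt{\sigma_{ii}}$, no weak entries and $p^{2-o(1)}$ zero
entries. Suppose that, for $e\notin\Psi$, removing the constraint in (\ref{eff})
does not change the minimum. Then there are laws $P^e$, $e\notin\Psi$, with
$dP^e/dP_0=1+o(1)$ uniformly, support $\Psi\cup\{e\}$ and
$\sigma_e=c\sqrt{\theta_e^*(P_0)\log p/n}$, such that for every estimator the
probability of exact recovery, averaged over $e$, tends to zero.
\end{itemize}
\end{theorem}

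Passing from $P_0$ to $P^e$ changes every variance by a factor $1+o(1)$. Hence the
laws $P^e$ satisfy (A3) and (A4) with $2K$, $A_n/2$ and $k_n=1$, and $\theta_e^*$
changes by a factor $1+o(1)$. The constant 2 is thus sharp in a vanishing
neighborhood of each such $P_0$. The estimator in (i) transfers a local
chi-square screen, an idea used in normal models by Jin, Zhang and Zhang (2014);
see also Hall and Jin (2010).

\begin{remark}{\rm
Let $\bX$ consist of independent, bounded, symmetric pairs with unit variances
and correlation $\varrho$, and let $i'$ be the partner of $i$. For $i,j$ in
different pairs, the residual in (\ref{eff}) is
$(X_i-\varrho X_{i'})(X_j-\varrho X_{j'})$. So $\theta_{ij}=1$ and
$\theta_{ij}^*=(1-\varrho^2)^2$. Adaptive thresholding uses the level
$2\sqrt{\theta_{ij}\log p/n}$, and Theorem 3 of Cai and Liu (2011) shows, under
its conditions, that no smaller multiple recovers the support. To find a weak
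entry, that rule needs $(1-\varrho^2)^{-2}$ times as many observations as
necessary. The factor is about 28 at $\varrho=0.9$.}
\end{remark}

\subsection{Detection}

Consider testing that $\Sigma$ is diagonal against the alternative that at least
$d^{1-\beta}$ entries satisfy $|\sigma_e|\ge\sqrt{2r\theta_e\log d/n}$, where
$1/2<\beta<1$. For independent normal observations, the boundary found by Ingster
(1997) and Donoho and Jin (2004) is
\[
\rho(\beta)=\beta-\tfrac12\quad(\beta\le\tfrac34),\qquad
\rho(\beta)=(1-\sqrt{1-\beta})^2\quad(\beta>\tfrac34).
\]

\begin{theorem}\label{detect}
For each $\beta$ and $r>\rho(\beta)$ there is a test whose two error
probabilities tend to zero, uniformly over all laws satisfying (A3) and
$\|R\|_2\le p^{o(1)}$.
\end{theorem}

For $\beta<3/4$, a count of exceedances reaches the boundary only if its null
mean is known to a relative accuracy that is polynomially small in $p$. Normal
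approximations to studentized statistics, studied in this setting by Delaigle,
Hall and Jin (2011), do not give that accuracy when $p$ grows faster than every
power of $n$. The bias bound in Theorem \ref{main} does.

\section{Discussion}\label{disc}

The transfer is not a Markov kernel, since $\hat f$ can be negative when $f$ is
not. We do not claim Le Cam equivalence, and sharp constants are obtained only
for squared Euclidean losses and for decisions with few correct actions.

In particular, the spectral norm is reached only through row sums, as in Cai and
Liu (2011). After rounding to a bounded grid, unary coding turns $\ell_1$
distance into squared Euclidean distance. Theorem \ref{prob}(ii) then transfers
$\ell_1$ deviation bounds for rows, up to a constant. A comparison with sharp
constants under the spectral norm remains open. So does the question whether
(A2) can be dropped on row sparse classes when $n$ is a power of $p$.

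The statistic (\ref{transfer}) can be expensive to compute for large blocks. The
procedures of Section \ref{data} use blocks of bounded size. Their numerical
behavior has not been studied here.

\section{Proofs}\label{proofs}

For an $\HH$-valued function $h$ on $\mathbb R^d$ with an everywhere convergent
Taylor series, define the norm
\[
\|h\|_{v,t}^2=\sum_{j\ge0}\frac{|\nabla^jh(v)|^2}{j!\,t^j},
\]
where $|\nabla^jh(v)|^2$ is the sum of the squares of all entries of the tensor.
The norm decreases in $t$. The first two lemmas relate it to second moments in
the two models. The third supplies pilot estimates.

\begin{lemma}\label{gauss}
{\rm (i).} If $\E|f(v+Z/\sqrt t)|^2<\infty$, then $h(x)=\E f(x+Z/\sqrt t)$ has an
everywhere convergent Taylor series, and $\|h\|_{v,t}^2=\E|f(v+Z/\sqrt t)|^2$.

{\rm (ii).} If $b=1/t-1/t'>0$, then
$\|h\|_{v+w,t'}^2\le\exp(|w|^2/b)\|h\|_{v,t}^2$.
\end{lemma}

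\pf{Lemma \ref{gauss}} Let $F=f(v+Z/\sqrt t)$, and let $H_\nu$ be the Hermite
polynomial with multi-index $\nu$. A change of measure gives
\[
h(v+w)=\E\big[F\exp(\sqrt t\,w^TZ-t|w|^2/2)\big]
=\sum_\nu\frac{(\sqrt t\,w)^\nu}{\nu!}\E[FH_\nu(Z)].
\]
Hence $\partial^\nu h(v)=t^{|\nu|/2}\E[FH_\nu(Z)]$. Since
$|\nabla^jh|^2=\sum_{|\nu|=j}(j!/\nu!)|\partial^\nu h|^2$, part (i) is Parseval's
identity.

For (ii), put $a_j=|\nabla^jh(v)|$. Taylor's formula and the Cauchy--Schwarz
inequality give
\[
|\nabla^jh(v+w)|^2\le\Big(\sum_k\frac{|w|^k}{k!}a_{j+k}\Big)^2
\le\exp(|w|^2/b)\sum_k\frac{b^k}{k!}a_{j+k}^2 .
\]
Divide by $j!\,(t')^j$ and sum over $j$. By the binomial theorem, the coefficient
of $a_l^2$ in the double sum is $(1/t'+b)^l/l!=1/(l!\,t^l)$.\qed

\medskip
For a polynomial $h$ of degree at most $J\le n$, let $U(h)$ be the right side of
(\ref{transfer}) with $h$ in place of $g$.

\begin{lemma}\label{ustat}
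If $\Gamma\preceq I$, then $\E U(h)=h(\sigma)$ and
$\E|U(h)|^2\le\|h\|_{\sigma,n-J+1}^2$.
\end{lemma}

\pf{Lemma \ref{ustat}} The function $U(h)$ is symmetric in $V_1,\dots,V_n$ and
affine in each of them. With $\xi_k=V_k-\sigma$, it therefore has the form
\[
U(h)=\sum_{j=0}^J\ \sum_{k_1<\cdots<k_j}A_j[\xi_{k_1},\dots,\xi_{k_j}]
\]
for symmetric tensors $A_j$. When all $V_k$ equal $v$, definition
(\ref{transfer}) reduces to Taylor's formula for $h(v)$. Comparing terms of equal
degree in $v-\sigma$ gives $A_j=\nabla^jh(\sigma)/(n)_j$.

Terms with different index sets are orthogonal, because the $\xi_k$ are
independent and centered. Also $\E|A_j[\xi_1,\dots,\xi_j]|^2\le|A_j|^2$, because
$\Gamma^{\otimes j}\preceq I$. Thus $\E U(h)=A_0=h(\sigma)$ and
\[
\E|U(h)|^2\le\sum_{j=0}^J\binom nj|A_j|^2
=\sum_{j=0}^J\frac{|\nabla^jh(\sigma)|^2}{j!\,(n)_j}.
\]
Finally, $(n)_j\ge(n-J+1)^j$ for $j\le J$.\qed

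\begin{lemma}\label{mom}
{\rm (i).} From $n_0\ge26\log p$ observations one can compute $\bar\sigma$ such
that, with probability at least $1-1/p$,
$|\bar\sigma_e-\sigma_e|\le15\sqrt{\theta_e\log p/n_0}$ for all $e$.

{\rm (ii).} Assume (A3), and fix $\zeta>0$. From $\lceil\eps n\rceil$
observations one can compute $\tilde\sigma$ and a symmetric $\tilde\Gamma$ such
that, with probability tending to one uniformly, for all $e,e'$,
\[
|\tilde\sigma_e-\sigma_e|\le\zeta\sqrt{\theta_e},\qquad
|\tilde\Gamma_{ee'}-\Gamma_{ee'}|\le\zeta\sqrt{\theta_e\theta_{e'}} .
\]
\end{lemma}

\pf{Lemma \ref{mom}} Both parts use the median of means. If each of $q$
independent group means misses an interval with probability at most $1/4$, their
median misses it with probability at most $\exp(-q/8)$. For (i), take
$q=\lceil24\log p\rceil$ groups of size at least $n_0/(2q)$, and use Chebyshev's
inequality and a union bound.

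For (ii), H\"older's inequality shows that $V_e/\sqrt{\theta_e}$ and
$V_eV_{e'}/\sqrt{\theta_e\theta_{e'}}$ have uniformly bounded moments of order
$1+\kappa/4$. The weak law of large numbers is thus uniform, and groups of a
fixed size give any prescribed accuracy with probability $3/4$. The number of
groups is then of order $n$, which absorbs a union bound over $2p^4$ events. Let
$\tilde\Gamma_{ee'}$ be the estimate of $\E V_eV_{e'}$ minus
$\tilde\sigma_e\tilde\sigma_{e'}$, and note that
$|\sigma_e|\le\sqrt{K\theta_e}$.\qed

\pf{Theorem \ref{main}} The construction is equivariant under linear changes of
coordinates, so take $\Lambda=I$. In the new coordinates $f_B$ depends only on an
orthogonal projection $\Pi_By$, and (\ref{center}) reads
$|\Pi_B(\sigma-\tilde\sigma)|^2\le\eps^3/2$. Put $m_1=(1-\eps)n$ and
$m_2=(1-2\eps)n$.

Let $g_B$ be the mean function of $f_B$, and let $r_B$ be its remainder after the
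Taylor polynomial of degree $J$ at $\tilde\sigma$ is subtracted. Write
$M_B^2=\E|f_B(\tilde Y_B)|^2$. Since $m/m_2\le1-\eps$ and $J+1>\eps n$, Lemma
\ref{gauss}(i) gives
\[
\|r_B\|_{\tilde\sigma,m_2}^2\le(m/m_2)^{J+1}\|g_B\|_{\tilde\sigma,m}^2
\le\exp(-\eps^2n)M_B^2 .
\]
The function $r_B$ also depends only on $\Pi_Bv$. Its derivatives at $\sigma$
therefore equal those at $\tilde\sigma+\Pi_B(\sigma-\tilde\sigma)$. As
$1/m_2-1/m_1\ge\eps/n$, Lemma \ref{gauss}(ii) yields
\begin{equation}\label{rem}
\|r_B\|_{\sigma,m_1}^2\le\exp(\eps^2n/2)\exp(-\eps^2n)M_B^2=\omega_n^2M_B^2 .
\end{equation}
Now $h=g-\sum_Br_B$ is the Taylor polynomial of $g$, and $\hat f-c=U(h-c)$. By
Lemma \ref{ustat}, the triangle inequality and (\ref{rem}),
\[
\big(\E|\hat f-c|^2\big)^{1/2}\le\|h-c\|_{\sigma,m_1}
\le\|g-c\|_{\sigma,m}+M\omega_n .
\]
If $\E|f(Y)-c|^2$ is finite, it equals $\|g-c\|_{\sigma,m}^2$ by Lemma
\ref{gauss}(i). Otherwise there is nothing to prove. The bias is
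$|h(\sigma)-g(\sigma)|\le\sum_B|r_B(\sigma)|\le M\omega_n$, again by
(\ref{rem}).\qed

\pf{Proposition \ref{pilot}} Take $\bar\sigma$ from Lemma \ref{mom}(i) with
$n_0=\lceil\eps n\rceil$. Put $\lambda_e=15\sqrt{\Lambda_{ee}\log p/n_0}$ and
$\tilde\sigma_e=\bar\sigma_eI\{|\bar\sigma_e|>\lambda_e\}$. On the event of that
lemma, $|\tilde\sigma_e-\sigma_e|\le2\lambda_eI\{\sigma_e\ne0\}$. The left side of
(\ref{center}) is then at most $900Kk\log p/n_0\le\eps^3/2$.\qed

\pf{Theorem \ref{prob}} (i). Let $f'=(f_a)_{a\notin S}$ and
$f''=1-\sum_{a\in S}f_a$. Both have squared norm $I\{T\notin S\}$. By Theorem
\ref{main} with $M\le1$, the transfers $\hat f'$ and $\hat f''$ have $L^2$ norm at
most $\pr(T(Y)\notin S)^{1/2}+\omega_n$. If $\hat a\notin S$, then
$\hat f_a\le|\hat f'|$ for all $a\in S$. By linearity,
\[
I\{\hat a\notin S\}\le|\hat f''|+|S|\,|\hat f'| .
\]
Taking $L^2$ norms and squaring proves (i).

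(ii). We reduce to (i) by a random hash of the type used by Datar et al.\ (2004).
Let $k=\lceil\gamma\log_4(1/\alpha)\rceil$ and $w=C_\gamma r$, where
$2C_\gamma^{-1/8}=4^{-1/\gamma}$. Let $H:\HH\to\{0,1\}^k$ have independent
coordinates of the form $\lfloor G^Tx/w+W\rfloor\bmod2$, with $G$ standard normal
and $W$ uniform on $[0,1]$. Write $D$ for the Hamming distance divided by $k$. One
coordinate separates $x$ and $x'$ with probability $\chi(|x-x'|/w)$, where
\[
\chi(t)=\E\,{\rm dist}(tZ_1,2\mathbb Z)
=\frac12-\frac4{\pi^2}\sum_{j\ {\rm odd}}\frac{\exp(-\pi^2j^2t^2/2)}{j^2}.
\]
In particular $\chi(t)\le t$ for all $t$, and $\chi(t)>0.49$ for $t\ge1$.

For each fixed $H$, let $\hat a_H$ be the rule of (i) for $H\circ T$, and put
$S_H=\{a:D(a,H(\psi))\le1/8\}$. By a union bound over subsets of coordinates,
\[
\E_H\,\pr\big(H(T(Y))\notin S_H\big)\le\alpha+2^k(r/w)^{k/8}\le2\alpha .
\]
Since $|S_H|\le2^k$ and $4^k\le4\alpha^{-\gamma}$, part (i) gives
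$\E_H\pr(\hat a_H\notin S_H)\le96\alpha^{1-\gamma}$.

Define the observable function $L(x)=\E_HD(\hat a_H,H(x))$. By Fubini's theorem
and Markov's inequality, $L(\psi)\le1/8+3/40=1/5$ except with probability
$1280\alpha^{1-\gamma}$. Let $\hat\psi$ minimize the continuous function $L$ to
within $0.01$. On the same event,
\[
\chi(|\hat\psi-\psi|/w)\le L(\hat\psi)+L(\psi)\le0.41,
\]
and so $|\hat\psi-\psi|<w$.\qed

\pf{Corollary \ref{radius}} Take $\Lambda=I$ and fix $\eps$. Lugosi and Mendelson
(2019) construct, from $n_0$ observations with covariance at most $I$, an
estimator with error at most $C\sqrt{(d+\log(2/\alpha))/n_0}$ with probability
$1-\alpha/2$. With $n_0=\lceil\eps n\rceil$, it is a center satisfying
(\ref{center}) for large $n$. Use the remaining observations for the transfer, so
that $m=(1-3\eps)(n-n_0)$, and put $r=\sqrt{2\log(1/\alpha)/m}=o(1)$.

Let $\mathcal A$ be a maximal $\eps r$-separated subset of the unit ball about
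$\tilde\sigma$, and let $T(y)$ be the point of $\mathcal A$ nearest to $y$. Let $S$
consist of the points of $\mathcal A$ within $(1+3\eps)r$ of $\sigma$. A volume
comparison gives $|S|\le(4/\eps)^d=\alpha^{-o(1)}$. For large $n$, Gaussian
concentration gives
\[
\pr(T(Y)\notin S)\le\pr(|Y-\sigma|>(1+2\eps)r)\le\alpha^{1+2\eps}.
\]
Theorem \ref{prob}(i) now shows that $\pr(\hat a\notin S)\le\alpha/2$ for large
$n$. Let $\eps\to0$ sufficiently slowly.\qed

\pf{Theorem \ref{converse} and Corollary \ref{sandwich}} Take $\Gamma_0=I$, and
put $\xi=V-\sigma_0$ and $t=n/(1-\eta)$. Averaging $T$ over permutations of the
sample keeps its mean and does not increase its risk, so assume that $T$ is
symmetric. The function $h(v)=\int T\,dP_v^{\otimes n}$ is a polynomial on
$\mathbb R^d$. So is $f(y)=\E h(y+\sqrt{-1}\,Z/\sqrt t)$, which is real and
satisfies $\E f(v+Z/\sqrt t)=h(v)$. By Lemma \ref{gauss}(i), it remains to bound
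$\|h-c\|_{v,t}^2$.

Fix a local $v$, and write the Hoeffding decomposition of $T-c$ under $P_v$ as
$\sum_{S\subseteq\{1,\dots,n\}}T_{|S|}(\bX_S)$. Each $T_j$ integrates to zero
against $P_v$ in each argument. Since $P_{v+w}=P_v+(w^T\xi)P_0$,
\[
h(v+w)-c=\sum_{j=0}^n\binom njA_j[w,\dots,w],\qquad
A_j=\int T_j\otimes\xi_1\otimes\cdots\otimes\xi_j\,dP_0^{\otimes j}.
\]
The entries of $\xi_1\otimes\cdots\otimes\xi_j$ are orthonormal under
$P_0^{\otimes j}$. Bessel's inequality and $dP_v/dP_0\ge1-\eta$ give
$|A_j|^2\le(1-\eta)^{-j}\E_v|T_j|^2$. As $\nabla^j(h-c)(v)=(n)_jA_j$,
\[
\|h-c\|_{v,t}^2\le\sum_j\frac{(n)_j^2}{j!\,n^j}\E_v|T_j|^2
\le\sum_j\binom nj\E_v|T_j|^2=\E_v|T-c|^2 .
\]
This proves the theorem and the lower bound in the corollary.

For the upper bound, an estimator in the normal model may be projected onto the
ball of radius $M$. Apply Theorem \ref{main} to it with
$\Lambda=(1+\eta)\Gamma_0$, center $\sigma_0$ and the single block $\II$. Condition
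(\ref{center}) holds because
$(v-\sigma_0)^T\Gamma_0^{-1}(v-\sigma_0)=\int\ell_v^2\,dP_0\le\eta^2$.\qed

\pf{Theorem \ref{fail}} Let $a\to\infty$ through even integers. Put
$c=2\lceil\frac32\log_2a\rceil$, $r=(a-c)/2$ and $n=\lfloor a^2/(4c^2)\rfloor$.
Consider the additive group of quadratic forms $Q(z)=z^TAz$ on $\mathbb F_2^{3a}$.
Its characters are $Q\mapsto(-1)^{{\rm tr}(AN)}$, indexed by the symmetric
matrices $N$. The variable $x_z=(-1)^{Q(z)}$ is the character with $N=zz^T$.

Under the null, $Q$ is uniform. The alternatives are indexed by the subspaces $F$
of dimension $a$. Under $F$,
\[
Q(z)=Q'(z)+\sum_{l=1}^r(u_l^Tz)(v_l^Tz),
\]
where $Q'$ is uniform among the forms vanishing on $F$, the $u_l,v_l$ are uniform
vectors, and all are independent. The characters that are trivial on the forms
vanishing on $F$ are those in the span of $\{zz^T:z\in F\}$. These are the
symmetric $N$ with column space in $F$. Also
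$\E(-1)^{v_l^TNu_l}=2^{-\rank N}$. The Fourier coefficient of this law at $N$ is
therefore
\begin{equation}\label{fourier}
2^{-r\rank N}\,I\{{\rm col}(N)\subseteq F\}.
\end{equation}
For distinct nonzero $z,z'$, the matrix $zz^T+z'z'^T$ has rank two and its columns
span the same space as $z,z'$. Hence the $x_z$, $z\ne0$, are uncorrelated, with
$\E x_z=2^{-r}I\{z\in F\}$. Under the null they are uncorrelated with mean zero.

Let $\bX=(s_z,s_zx_z)_{z\ne0}$, with independent uniform signs $s_z$. Then
$\log p\asymp a$, and the only possibly nonzero off-diagonal covariances are the
$\E x_z$. The matrix $\Gamma$ is block diagonal, with one block for each $x_z$ and
one $4\times4$ block for each pair $\{z,z'\}$. So $\Gamma\preceq4I$.

In the normal model, let $Y_z$ be the observation of $\E x_z$, and maximize
$(2^a-1)^{-1/2}\sum_{z\in F\setminus\{0\}}Y_z$ over the at most $2^{3a^2}$
subspaces. The maximum is $O_{\pr}(a)$ under the null. Under an alternative it is
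at least $2^{c/2-1}-O_{\pr}(1)$, and $2^{c/2}\ge a^{3/2}$. This gives a consistent
test.

For the sample, suppose that the $n$ forms $Q$ are themselves observed. Let $L_F$
be the likelihood ratio of one form, and let $h=\dim(F\cap F')$. The space
$\mathbb F_2^h$ has at most $4\cdot2^{j(h-j)}$ subspaces of dimension $j$, and each
is the column space of at most $2^{j(j+1)/2}$ symmetric matrices. By
(\ref{fourier}) and Parseval's identity, under the null,
\[
\E L_FL_{F'}\le1+4\sum_{j\ge1}2^{j(h-a+c)-j(j-1)/2}.
\]
For large $a$, this is at most $1+C2^{c-a/2}$ if $h\le a/2$, and at most $2^{c^2}$
in all cases.

Now let $F,F'$ be independent and uniform. The space $F$ has at most $2^{a^2/2}$
subspaces of dimension $a/2$, and each lies in $F'$ with probability at most
$2^{-a^2}$. Thus $\pr(h>a/2)\le2^{-a^2/2}$. The second moment of the likelihood
ratio of the uniform mixture, for $n$ observations, is at most
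\[
(1+C2^{c-a/2})^n+2^{nc^2-a^2/2}\to1 .
\]
The total variation distance between the mixture and the null therefore tends to
zero.\qed

\pf{Theorem \ref{support}} (i). Fix $2<c_1<c_2<c$. We choose a small $\eps$, a
large integer $D$, a small $\nu$ and a small $\zeta$, in this order and depending
only on $c_2$, $c$ and $K$. Use $n_0=\lceil\eps n\rceil$ observations as a pilot,
and condition on both events of Lemma \ref{mom}. The remaining observations are
used for the transfer, so $m=(1-3\eps)(n-n_0)$.

For large $n$, the set
$\hat\Psi_1=\{e:|\bar\sigma_e|>30(\tilde\Gamma_{ee}\log p/n_0)^{1/2}\}$ contains no
zero entry, and it contains every nonzero entry that is not weak. It remains to
classify each $e\notin\hat\Psi_1$.

Join $e\ne e'$ if
$|\tilde\Gamma_{ee'}|>2\nu(\tilde\Gamma_{ee}\tilde\Gamma_{e'e'})^{1/2}$. For small
$\zeta$, joined entries have $|R_{ee'}|>\nu$ and other distinct entries have
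$|R_{ee'}|\le3\nu$. Since $\sum_{e'}R_{ee'}^2\le K^2$, all degrees are at most
$K^2/\nu^2$. Balls of radius $D$ in this graph thus have at most
$N=N(K,D,\nu)$ elements. Let $B=B(e)$ be the ball about $e$, with $\hat\Psi_1$
removed, and put $\Lambda=(1+\eps)\tilde\Gamma_{BB}$. As $R\succeq I/K$, a small
enough $\zeta$ ensures (\ref{center}) on $B$ and
\[
\Gamma_{BB}\preceq\Lambda\preceq(1+2\eps)\Gamma_{BB}.
\]
In the normal model on $B$, declare $e$ nonzero if both
\begin{equation}\label{rule}
m\,y_B^T\Lambda^{-1}y_B>c_1^2\log p\qquad\mbox{and}\qquad
m\,y_e^2/\Lambda_{ee}>K^{-1}\log p .
\end{equation}
Transfer this rule by Theorem \ref{prob}(i), with $B$ as the index set. Let
$\hat\Psi$ consist of $\hat\Psi_1$ and the entries so declared.

We first bound the noncentrality at a weak $e$. Standardizing the minimizer in
(\ref{eff}) gives a vector $w$ with $w_e=1$, $w=0$ on $\Psi\setminus\{e\}$,
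$\sum_{e'\ne e}|w_{e'}|\le K$ and $w^TRw=\theta_e^*/\theta_e\ge1/K$. Keep $w_e$ and
the $D$ other coordinates that are largest in absolute value. This changes
$(w^TRw)^{1/2}$ by at most $(K^3/D)^{1/2}$. Among these coordinates, keep only the
connected component of $e$ in the induced subgraph. This raises $w^TRw$ by at most
$6\nu(K+1)^2$.

The resulting vector is supported in $B$ and vanishes on $\Psi\setminus\{e\}$. For
suitable $D$ and $\nu$, its quadratic form is at most
$(1+\eps)\theta_e^*/\theta_e$. By the Cauchy--Schwarz inequality, for small $\eps$
and large $n$,
\[
m\,\sigma_B^T\Lambda^{-1}\sigma_B\ge
\frac{m\sigma_e^2}{(1+\eps)(1+2\eps)\theta_e^*}\ge c_2^2\log p,\qquad
\frac{m\sigma_e^2}{\Lambda_{ee}}\ge\frac{c_2^2\log p}K .
\]

Normal and chi-square tail bounds now control the error probability $\alpha_e$ of
(\ref{rule}), for some constant $\tau>0$, in three cases.
\begin{itemize}
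\item If $e$ is weak, then $\alpha_e\le2p^{-\tau}$. There are at most $k_n$ such
entries.
\item If $\sigma_e=0$ and $B$ contains a weak entry, the second inequality in
(\ref{rule}) gives $\alpha_e\le2p^{-\tau}$. There are at most $Nk_n$ such entries.
\item Otherwise $\sigma_B=0$, and the first inequality gives
$\alpha_e\le p^{-c_1^2/2+o(1)}$. There are at most $p^2$ such entries.
\end{itemize}
Hence $\sum_e\alpha_e\to0$. By Theorem \ref{prob}(i), the conditional probability
that $\hat\Psi\ne\Psi$ is at most $8\sum_e\alpha_e+8p^2\omega_{n-n_0}^2\to0$.

(ii). For $e\notin\Psi$, let $u_e$ be the minimizing residual in (\ref{eff})
divided by $\sqrt{\theta_e^*}$. Under $P_0$, it has mean zero and variance one, it
is orthogonal to $V_{e'}$ for $e'\notin\Psi\cup\{e\}$, and
$\E u_eV_e=\sqrt{\theta_e^*}$. It is an even function of $\bX$, bounded by a
constant that depends only on $K$.

Put $t=c\sqrt{\log p/n}$ and $dP^e=(1+tu_e)dP_0$. This law is symmetric and has
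$\sigma_e=t\sqrt{\theta_e^*}$. All other zero entries stay zero. A nonzero entry
$e'$ moves by at most $t\sqrt{\theta_{e'}}$, and so stays nonzero.

Under $P^e$, the log-likelihood ratio of the sample with respect to $P_0$ has mean
$nt^2/2+O(nt^3)$ and variance $O(nt^2)$. Fix $c<c'<2$. By Chebyshev's inequality,
the likelihood ratio is at most $p^{c'^2/2}$ with probability $1-o(1)$, uniformly
in $e$. Therefore
\[
\pr_{P^e}(\hat\Psi=\Psi\cup\{e\})\le o(1)+p^{c'^2/2}\,
\pr_{P_0}(\hat\Psi=\Psi\cup\{e\}).
\]
The events on the right are disjoint. Averaging over the $p^{2-o(1)}$ values of
$e$ completes the proof.\qed

\pf{Theorem \ref{detect}} Fix $\rho(\beta)<r'<\min(r,1)$, and put
$u=\min(4r',1)$ and $a=1-\beta-(\sqrt u-\sqrt{r'})^2$. Then $a>(1-u)/2$. Indeed,
for $u<1$ this says $r'>\beta-1/2$, and for $u=1$ it says
$r'>(1-\sqrt{1-\beta})^2$; in each case it follows from $r'>\rho(\beta)$. Fix
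$(1-u)/2<a'<a$.

Condition on the event of Lemma \ref{mom}(ii), and use the remaining observations
for the transfer. For small $\zeta$, the numbers
$\hat\theta_e=(1+\eps)\tilde\Gamma_{ee}$ satisfy
$\theta_e<\hat\theta_e\le(1+2\eps)\theta_e$. Then
$\Lambda=\Gamma+\diag(\hat\theta_e-\theta_e)$ satisfies (A1), and (\ref{center})
holds for single entries. The correlation matrix $R'$ of $\Lambda$ has
$\|R'\|_2\le\|R\|_2+1$. Let
\[
f(y)=\sum_e\big(I\{my_e^2>2u\hat\theta_e\log d\}-\pi_0\big),\qquad
\pi_0=\pr(Z_1^2>2u\log d)=d^{-u+o(1)}.
\]
Although $\Lambda$ is unknown, $\hat f$ uses only its diagonal and is observable.
The test rejects when $\hat f>d^{a'}$.

Put $\Delta=\E f(Y)$. Each summand has nonnegative mean. Under the null
$\Delta=0$, and under the alternative $\Delta\ge d^{a+o(1)}$ if $\eps$ is small.
Expand each summand in normalized Hermite polynomials of its standardized noise,
and let $b_j$ be the vector of coefficients of degree $j$. By Schur's inequality,
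the entrywise powers of a correlation matrix have no larger spectral norm. So
\[
\Var f(Y)=\sum_{j\ge1}b_j^T(R')^{\circ j}b_j\le\|R'\|_2\sum_{j\ge1}|b_j|^2
\le\|R'\|_2(d\pi_0+\Delta).
\]
Theorem \ref{main}, with $M\le d$ and $c=\Delta$, gives
$\E(\hat f-\Delta)^2\le d^{o(1)}(d^{1-u}+\Delta)$. The right side is $o(d^{2a'})$
under the null and $o(\Delta^2)$ under the alternative. Chebyshev's inequality
shows that both error probabilities vanish.\qed

\begin{thebibliography}{99}\small
\bibitem{abfl} Avella-Medina, M., Battey, H., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. {\it Biometrika} 105.
\bibitem{bl} Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. {\it Ann. Statist.} 36.
\bibitem{bh} Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation. arXiv:2503.02802.
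\bibitem{bder} Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. (2016). Testing for high-dimensional geometry in random graphs. {\it Random Structures Algorithms} 49.
\bibitem{cl} Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. arXiv:1102.2237.
\bibitem{clow} Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} 39.
\bibitem{cz} Cai, T. and Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. {\it Ann. Statist.} 40.
\bibitem{cat} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 48.
\bibitem{cdr} Chaudhuri, S., Drton, M. and Richardson, T. (2007). Estimation of a covariance matrix with zeros. {\it Biometrika} 94.
\bibitem{cck} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. {\it Ann. Probab.} 45.
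\bibitem{diim} Datar, M., Immorlica, N., Indyk, P. and Mirrokni, V. (2004). Locality-sensitive hashing scheme based on $p$-stable distributions. {\it Proc. SoCG}.
\bibitem{dhj} Delaigle, A., Hall, P. and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. {\it J. R. Stat. Soc. B} 73.
\bibitem{dj} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} 32.
\bibitem{dm} Dynkin, E. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. {\it Ann. Statist.} 11.
\bibitem{ek} El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. {\it Ann. Statist.} 36.
\bibitem{ghp} Gupta, S., Hopkins, S. and Price, E. (2024). Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. {\it Proc. COLT}.
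\bibitem{hj} Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. {\it Ann. Statist.} 38.
\bibitem{ing} Ingster, Yu. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} 6.
\bibitem{jl} Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. {\it J. Theoret. Probab.} 28.
\bibitem{jzz} Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. {\it J. Mach. Learn. Res.} 15.
\bibitem{kun} Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv preprint.
\bibitem{lbp} Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
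\bibitem{lm} Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. {\it Ann. Statist.} 47.
\bibitem{rltv} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} 2.
\bibitem{zlz} Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv preprint.
\end{thebibliography}

\end{document}
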